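\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\s}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{\Phi}}
\newcommand{\TX}{\mathbf{\Phi}_x}
\newcommand{\TU}{\mathbf{\Phi}_u}
\newcommand{\PS}{\mathbf{\Psi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sp}{\operatorname{sp}}

\title{\LARGE\bf Unavoidable Unstable Controller Poles\\ in Localized State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized state feedback confines each disturbance to a small region of a network. The optimal localized $\mathcal{H}_2$ controller is assembled from stable sub-controllers, and without localization a static gain suffices. We show that localization can nevertheless force the controller to be unstable, and we determine how far the regions must grow to prevent this. Under block diagonal actuation, every network that can be localized to $d$ hops can be localized to $2d$ hops by a stable controller. This bound is exact. For every $d\geq1$ we construct an open-loop stable network of bounded degree that can be localized to $d$ hops, but in which every controller that localizes to $2d-1$ hops is unstable, even if it is centralized, nonlinear and time-varying. For block diagonal actuation and any feasible sparsity pattern, we also find the least number of unstable poles of a linear time-invariant controller. We do not bound the $\mathcal{H}_2$ cost of the stable controllers.
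\end{abstract}

\section{Introduction}
In a large network one wants a local disturbance to have only local consequences. System Level Synthesis (SLS) expresses this as a convex sparsity constraint on the closed-loop maps \cite{llqr,sls,survey}. Yu, Wang and Anderson \cite{ywa} treated the resulting $\mathcal{H}_2$ state feedback problem over an infinite horizon. They solve one Riccati equation for each column of the closed-loop maps, realize each column by a stable sub-controller, and prove that the interconnected sub-controllers internally stabilize the plant. Later work added communication delays \cite{ky} and bounded the radius needed for a given $\mathcal{H}_2$ loss \cite{zm}.

These results concern stability of the closed loop. They do not settle whether the assembled controller is, or can be made, stable on its own. This matters when localization is meant to contain failures, since an exponentially unstable controller destabilizes even a stable plant once the actuators lose enough gain. A different implementation does not help, because the closed-loop maps determine the controller's transfer matrix \cite{liho}.

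Stabilization by a stable controller is called strong stabilization. In the centralized case it is governed by the parity interlacing property \cite{ybl,vid}. \"Ozg\"uler, \"Unyelio\u{g}lu and \"Ozg\"uner extended this theory, including the least number of unstable poles, to block diagonal controllers \cite{ou,uoo}. There the obstruction comes from limited measurements, and it disappears when the whole state is available to the controller. The obstruction studied here persists with full information. It is closer to an effect known in input-output decoupling, where unstable poles and zeros may have to be repeated across channels \cite{ggs}. To our knowledge, strong stabilization under localization constraints has not been characterized before.

We prove three results.
\begin{enumerate}
\item \textit{Lower bound} (Theorem~\ref{thm:lower}). Some open-loop stable networks satisfy the assumptions of \cite{ywa} for a pattern of radius $d$, yet admit no stable controller of radius $2d-1$. In a second family, the number of unavoidable unstable poles is asymptotically the largest number that the construction of \cite{ywa} can have.
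\item \textit{Exact count} (Theorem~\ref{thm:count}). Each feasible pattern has a set of fixed unstable controller poles. For block diagonal actuation, some controller has these unstable poles and no others. No parity condition arises.
\item \textit{Matching upper bound} (Theorem~\ref{thm:double}). For block diagonal actuation, doubling a feasible radius always permits a stable controller. For general actuation the same holds with an additive term that depends only on the reach and overlap of the actuators.
\end{enumerate}
We also show that unstable poles are unavoidable for the chain dynamics simulated in \cite{ywa}, on a ring with sparser actuation, at radii $7$, $8$ and $9$.

\paragraph*{Notation} Transfer matrices are written in the delay variable $\lambda=z^{-1}$, while poles of controllers are reported in the variable $z$. A pole is unstable if $|z|\geq1$. Let $\D=\{|\lambda|\leq1\}$, and let $\R=\mathcal{RH}_\infty$ be the ring of real rational functions of $\lambda$ with no pole in $\D$. It is a principal ideal domain, and elements of $\R$ generate $\R$ exactly when they have no common zero in $\D$ \cite{vid}. A square matrix over $\R$ is unimodular if its determinant is a unit. A constant matrix is Schur if its eigenvalues have modulus less than one. We write $\Sp(\cdot)$ for support, $e_j$ for a standard basis vector, and $[N]=\{1,\dots,N\}$.

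\section{The Stable Localization Problem}
We use the model of \cite{ywa}. A network of $N$ subsystems, with $N_x$ states and $N_u$ inputs in total, starts at rest and evolves for $t\geq0$ as
\begin{equation}\label{eq:sys}
x[t]=Ax[t-1]+Bu[t-1]+w[t].
\end{equation}
Vectors and matrices are partitioned by subsystem, and a subsystem may have no input. Unless stated otherwise, a controller is a proper real rational matrix $\K$ with $\mathbf{u}=\K\mathbf{x}$. Its closed-loop maps (CLMs) $\TX$ and $\TU$ send $\mathbf{w}$ to $\mathbf{x}$ and $\mathbf{u}$.

\subsection{Localization}
\begin{definition}[Admissible Controllers]
A \textit{pattern} is a pair $\s=(\s^L,\s^C)$ of binary $N\times N$ matrices with unit diagonals. A controller is \textit{$\s$-admissible} if it is internally stabilizing and the blocks of $\TX$ and $\TU$ vanish wherever $\s^L$ and $\s^C$, respectively, are zero. The pattern is \textit{feasible} if such a controller exists.
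\end{definition}

These are the feasible controllers of problem (P1) in \cite{ywa}. The \textit{region} of subsystem $j$ is the support of column $j$ of $\s^L$. Its \textit{boundary} consists of the subsystems outside the region that the region drives through $A$. Assumption~1 of \cite{ywa} asks that the boundary rows of $B$, restricted to the inputs allowed by $\s^C$, have full row rank. Our examples satisfy this assumption, and our upper bounds do not need it.

Draw an edge $j\to i$ when the $(i,j)$ block of $A$ is nonzero, and let $\dist(j,i)$ be the length of a shortest directed path from $j$ to $i$.

\begin{definition}[Radius]
A block matrix has \textit{radius} $r$ if its $(i,j)$ block vanishes whenever $\dist(j,i)>r$. A controller is \textit{$r$-localizing} if it is internally stabilizing and $\TX$ has radius $r$.
\end{definition}

Radii add under matrix products. An $r$-localizing controller faces no communication constraint, so lower bounds for this class hold for every $\s^C$.

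\begin{example}\label{ex:three}
Take three scalar subsystems, with disturbances omitted from the notation:
\begin{align*}
y^a[t+1]&=-\tfrac{9}{32}v[t]+u^a[t],\qquad a=1,2,\\
v[t+1]&=\tfrac32v[t]+y^1[t]+y^2[t].
\end{align*}
The eigenvalues of $A$ are $0,\frac34,\frac34$. Subsystems $y^1$ and $y^2$ are two hops apart, so a $1$-localizing controller must reject a disturbance at either one without moving the other.
\end{example}

\subsection{Problem Statement}
Let $\nu(\K)$ be the number of unstable poles of $\K$, counted by McMillan degree. The controller is \textit{stable} if $\nu(\K)=0$. Our first problem is to find, for a feasible pattern,
\begin{equation}\label{eq:nu}
\nu^*(\s)=\min\{\nu(\K):\K\text{ is $\s$-admissible}\}.
\end{equation}
Our second problem is to find $r^*(d)$, the least $r$ with the following property: every network with block diagonal $B$ that has a $d$-localizing controller also has a stable $r$-localizing controller. Since $N$ is arbitrary, it is not evident that $r^*(d)$ is finite.

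\section{Preliminaries on System Level Synthesis}
Write
\[
H(\lambda)=\begin{bmatrix}I-\lambda A&-\lambda B\end{bmatrix},
\qquad \T=\begin{bmatrix}\TX\\ \TU\end{bmatrix}.
\]

\begin{theorem}[\cite{sls}, in the convention of \cite{ywa}]\label{thm:sls}
A matrix $\T$ over $\R$ consists of the CLMs of an internally stabilizing controller if and only if $H\T=I$. The controller is then $\K=\TU\TX^{-1}$.
\end{theorem}

In particular $\TX(0)=I$. We use the following standard consequence throughout.

\begin{lemma}\label{lem:poles}
The unstable poles of an internally stabilizing $\K$ are the reciprocals of the zeros of $\det\TX$ in $\D$, with the same multiplicities.
\end{lemma}
\begin{proof}
The equation $H\T=I$ is a B\'ezout identity, so $\TU\TX^{-1}$ is a right coprime factorization over $\R$. In such a factorization the unstable poles, with their McMillan degrees, are the unstable zeros of the determinant of the denominator \cite[Ch.~4]{vid}.
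\end{proof}

The implementation in \cite{ywa} computes $\hat{\mathbf{w}}=\mathbf{x}-(\TX-I)\hat{\mathbf{w}}$ and $\mathbf{u}=\TU\hat{\mathbf{w}}$. Its sub-controllers give a realization $\TX=I+\lambda C_\xi(I-\lambda A_\xi)^{-1}B_\xi$ with $A_\xi$ Schur. Their interconnection has state matrix $A_\xi-B_\xi C_\xi$, and
\[
\det\big(I-\lambda(A_\xi-B_\xi C_\xi)\big)=\det(I-\lambda A_\xi)\det\TX .
\]
Thus the interconnection is stable exactly when $\K$ is.

In that construction, column $j$ of $\TX$ is, up to zero padding, a column of $(I-\lambda A_j)^{-1}$. Here $A_j$ is Schur, and its size $\tilde n_j$ is the number of states in the region. The adjugate of $I-\lambda A_j$ has degree at most $\tilde n_j-1$, so Lemma~\ref{lem:poles} gives
\begin{equation}\label{eq:ceiling}
\nu(\K)\leq\sum_{j=1}^{N_x}(\tilde n_j-1)
\end{equation}
for the controller of \cite{ywa}.

\section{Main Results}
We first construct networks that force instability. We then solve \eqref{eq:nu} for block diagonal $B$, and use the solution to show that the construction is extremal.

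\subsection{Networks That Force Instability}
Fix integers $1\leq k\leq d$ and $p\geq2$, and put $\ell=d+1-k$. Fix a real $\kappa\neq0$ and a real polynomial $f(z)=z^k+f_1z^{k-1}+\dots+f_k$ whose roots all satisfy $|z|>1$. The network has $p$ \textit{branches} $y^a_1,\dots,y^a_\ell$, $a\in[p]$, which feed one \textit{trunk} $v_1,\dots,v_k$. Each state is a subsystem with its own disturbance, which we omit from the notation:
\begin{equation}\label{eq:net}
\begin{aligned}
y^a_1[t+1]&=-\tfrac{\kappa}{p}v_k[t]+u^a[t],\\
y^a_i[t+1]&=y^a_{i-1}[t],\qquad 2\leq i\leq\ell,\\
v_1[t+1]&=-\textstyle\sum_{i=1}^kf_iv_i[t]+\sum_{a=1}^py^a_\ell[t],\\
v_i[t+1]&=v_{i-1}[t],\qquad 2\leq i\leq k.
\end{aligned}
\end{equation}
We call $y^a_1$ the \textit{head} of branch $a$. Only the heads are actuated, $B$ is block diagonal, and the graph is strongly connected. Example~\ref{ex:three} has $d=k=1$ and $p=2$. For $a\neq b$, a path from $y^a_1$ to $y^b_\ell$ must traverse branch $a$, the trunk and branch $b$. Hence
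\begin{equation}\label{eq:far}
\dist(y^a_1,y^b_\ell)=2d+1-k .
\end{equation}

For nonlinear control we use the following terms. Let $\mathcal{K}$ be any causal map from state sequences to input sequences with $\mathcal{K}(0)=0$. It is \textit{stable} if it maps bounded sequences to bounded sequences. It is \textit{$r$-localizing} if, in closed loop, bounded disturbances give bounded states, and changing the disturbance of subsystem $j$ never changes the state of a subsystem $i$ with $\dist(j,i)>r$.

\begin{theorem}\label{thm:lower}
Network \eqref{eq:net} has the following properties.
\begin{enumerate}
\item[(a)] There is a feasible pattern, with $\s^L$ of radius $d$ and $\s^C$ of radius $d+1$, that satisfies Assumption~1 of \cite{ywa} and has $\tilde n_j=d+1$ for all $j$.
\item[(b)] If $r\leq2d-k$, every $r$-localizing $\K$ has a pole at each root of $f$, and $\nu(\K)\geq k(p-1)$.
\item[(c)] If $r\leq2d-k$, no $r$-localizing causal map $\mathcal{K}$ is stable.
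\item[(d)] For $k=1$ and for $k=d$, one can choose $f$ and $\kappa$ so that $A$ is Schur.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Branch $a$ and the trunk form a directed cycle of length $d+1$, which we call loop $a$. Let the region of a state in branch $a$ be loop $a$, and let the region of a trunk state be loop $1$. The boundary of loop $a$ consists of the other heads. Let the corresponding column of $\s^C$ consist of the loop and its boundary. The radii are as claimed.

Each boundary head has its own input and stays at zero under $u^b=\kappa v_k/p$. In the order $y^a_1,\dots,y^a_\ell,v_1,\dots,v_k$, the state matrix of the loop is upper Hessenberg with unit subdiagonal, and $u^a$ enters the first state. The loop is therefore controllable. A stabilizing gain for it generates a stable column of $\T$ with the required support.

(b) Consider the column of $\TX$ for a disturbance at head $a$, and let $\phi_a$ be its entry at that head. Along each branch, and along the trunk, every entry after the first is $\lambda$ times the preceding one. By \eqref{eq:far} the last entry of each branch $b\neq a$ is zero, so that whole branch is zero.

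Put $\tilde f(\lambda)=\lambda^kf(1/\lambda)$. The row of $H\T=I$ for $v_1$ says that $\tilde f$ times the entry at $v_1$ equals $\lambda^\ell\phi_a$. Since $\tilde f(0)=1$, we get $\phi_a=\tilde f\eta_a$ with $\eta_a\in\R$. The column is thus $\eta_a(\tilde f\alpha_a+\beta)$, where
\[
\alpha_a=\sum_{i=1}^{\ell}\lambda^{i-1}e_{y^a_i},\qquad
\beta=\sum_{i=1}^{k}\lambda^{\ell+i-1}e_{v_i}.
\]
In $\det\TX$, take out the factors $\eta_a$ and subtract the column of head $1$ from those of the other heads. These $p-1$ columns become $\tilde f(\alpha_a-\alpha_1)$. Hence $\tilde f^{\,p-1}$ divides $\det\TX$ in $\R$. All $k$ zeros of $\tilde f$ lie in $\D$, and Lemma~\ref{lem:poles} applies.

(c) Define $\mathbf{x}^*$ by $y^1_i[i-1]=1$ and $y^2_i[i-1]=-1$ for $i\in[\ell]$, with all other values zero. Suppose that $\mathbf{u}^*=\mathcal{K}(\mathbf{x}^*)$ is bounded, and define $\mathbf{w}^*$ from $\mathbf{x}^*,\mathbf{u}^*$ by \eqref{eq:sys}. Then $\mathbf{w}^*$ is bounded. It is supported on the heads, because the two pulses cancel when they enter the trunk. By causality, the closed-loop state under $\mathbf{w}^*$ is $\mathbf{x}^*$.

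For disturbances supported on the heads, the signal at the end of a branch determines all signals in that branch. By \eqref{eq:far}, changing the disturbance at one head therefore leaves all other branches unchanged. Remove the disturbances at heads $2,\dots,p$ from $\mathbf{w}^*$, one at a time. Branch $1$ still carries its unit pulse. The resulting disturbance differs from zero only at head $1$, so all other branches are at rest. The signal at $v_1$ now has transform $\lambda^\ell/\tilde f$, which has a pole in $|\lambda|<1$. A bounded disturbance has produced an unbounded state, a contradiction.

(d) Differences between branches have nilpotent open-loop dynamics. The sum of the branches and the trunk together have characteristic polynomial $z^\ell f(z)+\kappa$. It suffices to place the roots of this polynomial in $|z|<1$. We write $z=\tau\omega$, with $0<\tau<1$ chosen below.

For $k=1$, take $f=z-\theta$ with $1<\theta<1+1/d$. Put $\tau=d\theta/(d+1)$ and $\kappa=\tau^{d+1}/d$. Then
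\[
z^df(z)+\kappa=\kappa(\omega-1)\Big(d\omega^d-\sum_{i=0}^{d-1}\omega^i\Big).
\]
By the triangle inequality, this has no root with $|\omega|>1$.

For $k=d$, let $h(\omega)=\omega^d+2\sum_{i=0}^{d-1}\omega^i$. We have $(1-\omega)h=2-\omega^d-\omega^{d+1}$, which vanishes in $|\omega|\leq1$ only at $\omega=1$. Since $h(1)\neq0$, all roots of $h$ have modulus greater than one. The same holds for $f(z)=\tau^dh(z/\tau)$ when $\tau$ is close to one. With $\kappa=\tau^{d+1}$,
\[
zf(z)+\kappa=\kappa(\omega+1)(\omega^d+\dots+\omega+1),
\]
whose roots all have $|z|=\tau$.
\end{proof}

The two cases in (d) give different bounds. For $k=1$ and $p=2$, the in-degrees and out-degrees are at most two, apart from one self-loop, and instability is forced up to radius $2d-1$. For $k=d$ we have $N=p+d$, and every $d$-localizing controller satisfies
\[
\nu(\K)\geq dN-d(d+1).
\]
For the pattern in (a), the right side of \eqref{eq:ceiling} is $dN$. Thus, for fixed $d$ and $p\to\infty$, no synthesis method improves \eqref{eq:ceiling} by a constant factor, even for open-loop stable plants.

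\begin{remark}
Theorem~\ref{thm:lower} is consistent with the closed-loop stability theorem of \cite{ywa}, but shows that this stability can depend on full actuator gain. Let $A$ be Schur, let $\K$ be as in (b), and replace $B$ by $\varepsilon B$. At $\varepsilon=0$ the closed-loop state matrix is block triangular and has the roots of $f$ among its eigenvalues. By continuity, the loop is unstable for all small $\varepsilon>0$.
\end{remark}

\subsection{The Least Number of Unstable Poles}
Fix a feasible pattern $\s$. The constraints on $\T$ separate by column, but $\det\TX$ couples the columns. We relax each column constraint to a homogeneous one, so that the determinant becomes a multilinear form. We then minimize its zeros and undo the relaxation. The three steps apply to every $B$.

\subsection*{Step 1: Relaxing the Column Equations}
For $j\in[N_x]$, let $\M_j$ be the set of vectors $\psi=(\psi_x,\psi_u)$ over $\R$ that have the sparsity prescribed by $\s$ for column $j$ and satisfy
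\[
H\psi=s_j(\psi)\,e_j\quad\text{for some }s_j(\psi)\in\R .
\]
As a submodule of $\R^{N_x+N_u}$, $\M_j$ is free of finite rank. The map $s_j$ is $\R$-linear, and by feasibility it takes the value $1$.

\begin{definition}[Fixed Controller Poles]
Let $g$ be a greatest common divisor in $\R$ of all the determinants
\begin{equation}\label{eq:form}
\det\begin{bmatrix}\psi^1_x&\cdots&\psi^{N_x}_x\end{bmatrix},\qquad\psi^j\in\M_j .
\end{equation}
The \textit{fixed poles} of $\s$ are the reciprocals of the zeros of $g$ in $\D$, with multiplicity.
\end{definition}

Since $g$ divides $\det\TX$ for each admissible controller, $g(0)\neq0$. The name follows the decentralized fixed modes of \cite{wd}, although those are poles of the closed loop.

Fixed poles can be located by a rank test, much as fixed modes are in \cite{ac}. For $\lambda_0\in\D$, let $W_j(\lambda_0)$ be the complex span of $\{\psi_x(\lambda_0):\psi\in\M_j\}$. Rado's theorem \cite{rado} says that finitely many subspaces have linearly independent representatives exactly when any $m$ of them span at least $m$ dimensions, for every $m$. By multilinearity, $g(\lambda_0)=0$ if and only if
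\begin{equation}\label{eq:rado}
\dim\sum_{j\in J}W_j(\lambda_0)<|J|\quad\text{for some }J\subseteq[N_x].
\end{equation}

\begin{example}
Consider Example~\ref{ex:three} at radius one. A vector in the module of $y^a$ satisfies $(1-\frac32\lambda)\psi_v=\lambda\psi_{y^a}$ and vanishes at the other head. At $\lambda_0=\frac23$, the spaces $W_j$ of both heads lie in the span of $e_v$. So $\frac32$ is a fixed pole, although it is not a pole of the plant.
\end{example}

\subsection*{Step 2: Attaining the Common Divisor}
\begin{lemma}\label{lem:attain}
There is a matrix $\PS$ with $j$th column in $\M_j$ for every $j$, such that $\det\PS_x/g$ is a unit,
\[
H\PS=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{N_x}),
\]
and $\lambda g,\sigma_1,\dots,\sigma_{N_x}$ are pairwise coprime.
\end{lemma}
\begin{proof}
Call an element of a free $\R$-module of finite rank \textit{primitive} if its coordinates generate $\R$. This does not depend on the basis. A multilinear form is primitive exactly when its values generate $\R$. Hence \eqref{eq:form} divided by $g$ is a primitive form on $\M_1\times\dots\times\M_{N_x}$. We fix its arguments one at a time, keeping the remaining form primitive.

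Suppose that $\psi^1,\dots,\psi^{j-1}$ have been fixed. View the remaining form as a linear map from $\M_j$ to the free module of multilinear forms in the later arguments. For $j=N_x$ this target is $\R$. The entries of a matrix of this map generate $\R$. By the Smith normal form, there are a basis $\gamma_1,\dots,\gamma_m$ of $\M_j$ and a basis of the target in which the first row of the matrix is $(1,0,\dots,0)$. For any real $t_2,\dots,t_m$, the image of
\[
\psi^j=\gamma_1+t_2\gamma_2+\dots+t_m\gamma_m
\]
has first coordinate $1$, and is therefore primitive.

Since $s_j$ takes the value $1$, the functions $s_j(\gamma_i)$ have no common zero in $\D$. Thus, for each $\lambda_0\in\D$, the number $s_j(\psi^j)(\lambda_0)$ is an affine function of $(t_2,\dots,t_m)$ that is not identically zero. Finitely many proper affine subspaces cannot cover $\mathbb{R}^{m-1}$. So we can choose the $t_i$ to make $\sigma_j=s_j(\psi^j)$ nonzero at each of the finitely many zeros of $\lambda g\sigma_1\cdots\sigma_{j-1}$ in $\D$.

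After the last choice, the remaining form is the scalar $\det\PS_x/g$. A primitive scalar is a unit.
\end{proof}

\subsection*{Step 3: Restoring the SLS Equation}
We cannot simply use $\PS\Sigma^{-1}$, because $\Sigma^{-1}$ may be unstable. We correct $\Sigma$ by feedback through nearby actuators.

Let $b_1,\dots,b_{N_u}$ be the columns of $B$. The \textit{footprint} of input $a$ consists of the subsystem that owns it and the subsystems that meet $\Sp(b_a)$. Let $c$ be the largest distance from one subsystem to another in a common footprint. Color the inputs with $\chi$ colors so that columns of the same color have disjoint supports. If each column overlaps at most $\Delta$ others, then $\chi=\Delta+1$ suffices. For block diagonal $B$ we have $c=0$.

\begin{lemma}\label{lem:restore}
For $\Sigma$ as in Lemma~\ref{lem:attain}, there are matrices $X,U$ over $\R$, with $X$ unimodular, such that $\Sigma X-\lambda BU=I$. Both have radius $\chi c$, and both are block diagonal if $B$ is.
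\end{lemma}
\begin{proof}
Number the inputs in order of color. Let $G_0$ index the zero rows of $B$, and put
\[
G_a=\Sp(b_a)\setminus\bigcup_{a'<a}\Sp(b_{a'}),\qquad a\in[N_u].
\]
The sets $G_0,\dots,G_{N_u}$ partition $[N_x]$.

We first show that $\sigma_j$ is a unit for $j\in G_0$. Suppose that $\sigma_j(\lambda_0)=0$ with $\lambda_0\in\D$. Then $g(\lambda_0)\neq0$, so $\PS_x(\lambda_0)$ is invertible. Row $j$ of $H\PS=\Sigma$ gives $e_j^T(I-\lambda_0A)=0$. Row $j$ of $H(\lambda_0)$ is then zero, which contradicts feasibility.

Now take $a\geq1$ with $G_a$ nonempty, and let $\pi_a=\prod_{j\in G_a}\sigma_j$. By pairwise coprimeness, the elements $\pi_a/\sigma_j$, $j\in G_a$, generate $\R$. Also $b_a(j)\neq0$ on $G_a$, and $(\pi_a-\pi_a(0))/\lambda\in\R$. We can therefore choose $F(a,j)\in\R$, $j\in G_a$, with
\begin{equation}\label{eq:bezout}
\pi_a-\lambda\sum_{j\in G_a}b_a(j)F(a,j)\frac{\pi_a}{\sigma_j}=\pi_a(0)\neq0 .
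\end{equation}
Set all other entries of the $N_u\times N_x$ matrix $F$ to zero.

Write $\Sigma-\lambda BF=D-E$, where $D$ is the block diagonal part for the partition into the sets $G_a$. The block of $D$ on $G_0$ is diagonal with unit entries. The block on $G_a$ is a rank one update of a diagonal matrix, with determinant \eqref{eq:bezout}. Hence $D$ is unimodular.

The rows and columns of $E$ in $G_0$ vanish. Its block $(G_{a'},G_a)$ can be nonzero only if $a'\neq a$ and $\Sp(b_a)$ meets $G_{a'}$. In that case $a'<a$ and the two columns of $B$ overlap, so $a'$ has a strictly smaller color than $a$. It follows that $(D^{-1}E)^\chi=0$, and
\[
X=(\Sigma-\lambda BF)^{-1}=\sum_{i=0}^{\chi-1}(D^{-1}E)^iD^{-1}
\]
is unimodular. With $U=FX$ we obtain $\Sigma X-\lambda BU=I$.

It remains to check supports. For $j\in G_0$ we have $Xe_j=e_j/\sigma_j$ and $Ue_j=0$. For $j\in G_a$, consider the inputs $a'$ reached by a sequence of at most $\chi$ inputs that starts at $a$ and whose consecutive columns overlap. The series shows that $Xe_j$ is supported on the corresponding sets $G_{a'}$, and hence $Ue_j$ is supported on these inputs. Consecutive footprints intersect, so all of them lie within $\chi c$ hops of the subsystem of $j$. If $B$ is block diagonal, the sequence never leaves that subsystem.
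\end{proof}

Combining the two lemmas, define
\begin{equation}\label{eq:new}
\TX'=\PS_xX,\qquad\TU'=\PS_uX+U .
\end{equation}
Then $H\T'=\Sigma X-\lambda BU=I$, and $\det\TX'/g$ is a unit.

\begin{theorem}\label{thm:count}
Let $\s$ be feasible. The unstable poles of every $\s$-admissible controller include the fixed poles of $\s$, with multiplicity. If $B$ is block diagonal, some $\s$-admissible controller has no other unstable pole. In that case $\nu^*(\s)$ is the number of zeros of $g$ in $\D$, and a stable $\s$-admissible controller exists if and only if \eqref{eq:rado} holds at no $\lambda_0\in\D$.
\end{theorem}
\begin{proof}
The columns of admissible CLMs lie in the modules $\M_j$, so $g$ divides $\det\TX$. Lemma~\ref{lem:poles} gives the first claim.

Let $B$ be block diagonal. Then $X$ combines only columns that belong to the same subsystem, and such columns have the same prescribed sparsity. Also, $U$ is block diagonal and $\s^C$ has unit diagonal. So \eqref{eq:new} respects $\s$. By Theorem~\ref{thm:sls} and Lemma~\ref{lem:poles}, it defines an admissible controller whose unstable poles are exactly the fixed poles.
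\end{proof}

\subsection{Doubling the Radius}
We now show that one composition with $\s^L$ removes all fixed poles, however many there are. Define
\[
\s^{(2)}=\big(\Sp(\s^L\s^L),\ \Sp(\s^C\s^L)\big).
\]
This pattern contains $\s$, because $\s^L$ has unit diagonal. The idea is to compose a closed loop with its own value at a second frequency.

\begin{theorem}\label{thm:double}
Let $\s$ be feasible.
\begin{enumerate}
\item[(a)] For every $B$, the pattern $\s^{(2)}$ has no fixed pole.
\item[(b)] If $B$ is block diagonal, there is a stable $\s^{(2)}$-admissible controller.
\item[(c)] For every $B$, if $\s^L$ and $\s^C$ have radii $d$ and $d'$, there is a stable, internally stabilizing controller whose CLMs have radii $2d+\chi c$ and $d+d'+\chi c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\T$ be the CLMs of an $\s$-admissible controller. For real $\mu\in[-1,1]$, define
\begin{equation}\label{eq:two}
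\PS^\mu(\lambda)=\mu\T(\mu)+(\lambda-\mu)\T(\lambda)\TX(\mu).
\end{equation}
This is a matrix over $\R$ with sparsity $\s^{(2)}$. Since $H$ is affine in $\lambda$,
\[
\mu H(\lambda)=\lambda H(\mu)+(\mu-\lambda)\begin{bmatrix}I&0\end{bmatrix}.
\]
Using $H\T=I$ at both $\mu$ and $\lambda$, we find
\[
H\PS^\mu=\lambda I+(\mu-\lambda)\TX(\mu)+(\lambda-\mu)\TX(\mu)=\lambda I .
\]
So the columns of $\PS^\mu$ lie in the modules $\M_j$ of $\s^{(2)}$, and the common divisor $g$ of that pattern divides $\det\PS^\mu_x$.

Fix a nonzero $\lambda_0\in\D$. The state part of \eqref{eq:two} factors, giving
\[
\det\PS^\mu_x(\lambda_0)=\det\big(\mu I+(\lambda_0-\mu)\TX(\lambda_0)\big)\det\TX(\mu).
\]
The first factor is a polynomial in $\mu$ that equals $\lambda_0^{N_x}$ at $\mu=\lambda_0$. The second is a rational function of $\mu$ that equals $1$ at $\mu=0$. Neither is identically zero, so their product is nonzero for some real $\mu\in[-1,1]$. Hence $g(\lambda_0)\neq0$. As $g(0)\neq0$ too, (a) follows.

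Part (b) follows from (a) and Theorem~\ref{thm:count}. For (c), apply \eqref{eq:new} to $\s^{(2)}$. By (a), $\det\TX'$ is a unit, so the controller is stable. The matrices $\PS_x$ and $\PS_u$ have radii $2d$ and $d+d'$, while $X$ and $U$ have radius $\chi c$.
\end{proof}

\begin{corollary}
For every $d\geq1$, $r^*(d)=2d$. The value is unchanged if we allow only open-loop stable, strongly connected networks of scalar subsystems with in-degrees and out-degrees at most two, not counting self-loops.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:double}(b) with $\s^L$ the full pattern of radius $d$ and $\s^C$ the all-ones matrix. For the lower bound, apply Theorem~\ref{thm:lower} with $k=1$ and $p=2$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:count} and~\ref{thm:double}(b) also hold with communication delays as in \cite{ky}. A delay requires an off-diagonal block of a CLM to be divisible by a given power of $\lambda$. With this requirement each $\M_j$ is still a free module, so Lemmas~\ref{lem:attain} and~\ref{lem:restore} are unchanged. Block diagonal $X$ and $U$ preserve the requirement. In the proof of Theorem~\ref{thm:double}, multiply $\PS^\mu$ by a sufficiently high power of $\lambda$. In particular, the links added in passing from $\s$ to $\s^{(2)}$ may have arbitrary finite delays.
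\end{remark}

\section{Examples}
Both examples in this section are solved in closed form.

\subsection{Fixed Poles in a Diffusive Ring}
The chain simulated in \cite{ywa}, with its parameters $\alpha=0.4$ and $\rho=1.25$, has dynamics
\[
x^i[t+1]=\tfrac14x^i[t]+\tfrac12\big(x^{i-1}[t]+x^{i+1}[t]\big)+u^i[t]+w^i[t].
\]
There, every second node is actuated. We instead take a ring of $N=11q$ nodes, $q\geq2$, with inputs only at $i\equiv0,5\pmod{11}$. We show that \textit{this ring has a $7$-localizing controller, and every $9$-localizing controller has at least $2N/11$ unstable poles}.

The unactuated nodes form segments whose lengths $m$ alternate between $4$ and $5$. The restriction $A_m$ of $A$ to a segment is symmetric and tridiagonal. Its eigenvalues $\frac14+\cos\frac{i\pi}{m+1}$, $i\in[m]$, are simple, and its eigenvectors have nonzero end entries. The spectra of $A_4$ and $A_5$ are disjoint. Their largest eigenvalues are
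\[
\theta_4=\tfrac14+\cos\tfrac\pi5\approx1.059,\qquad
\theta_5=\tfrac14+\cos\tfrac\pi6\approx1.116 .
\]

For feasibility, let the region of a node consist of a nearest actuated node $a$ and the two segments adjacent to $a$. The radius is at most $\max(2+5,\,3+4)=7$. The boundary consists of two actuated nodes, which can be held at zero. Thus Assumption~1 of \cite{ywa} holds when $\s^C$ covers each region and its boundary.

The region is controllable from $a$ by the Popov--Belevitch--Hautus test. Indeed, an eigenvector of its symmetric state matrix that vanishes at $a$ must vanish on one segment, since the spectra are disjoint. The equation at $a$ then makes an end entry on the other segment zero, so the vector is zero.

For the lower bound, take a $9$-localizing controller and the column of $\TX$ for an actuated node $a$. It vanishes at $a\pm10$ and $a\pm11$. The three-term equations of the unactuated nodes propagate these zeros inward, up to and including the two actuated nodes nearest to $a$. So the column is supported on $a$ and its adjacent segments. Its entry $\phi_a$ at $a$ and its restriction $\phi$ to the segment of length $m$ satisfy
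\[
(I-\lambda A_m)\phi=\tfrac\lambda2\phi_ae,
\]
where $e$ is the basis vector at the end next to $a$.

Set $\lambda=1/\theta_m$ and multiply on the left by the transposed eigenvector for $\theta_m$. This gives $\phi_a(1/\theta_m)=0$. At this value of $\lambda$, the column is therefore zero on the other segment and a multiple of that eigenvector on this one. The two actuated nodes at the ends of a segment of length $m$ thus have linearly dependent columns. There are $q$ disjoint pairs of this kind, so $\TX(1/\theta_m)$ has corank at least $q$, and $\det\TX$ vanishes there to order at least $q$.

Both $\theta_4$ and $\theta_5$ are therefore controller poles of multiplicity at least $q$. This applies in particular to the optimal $\mathcal{H}_2$ controller for the pattern above, whatever the weights. By Theorem~\ref{thm:double}, a stable $14$-localizing controller exists.

\subsection{An Unstable Optimum Without Fixed Poles}
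The absence of fixed poles does not make the optimal controller stable. Take a $\Delta$-regular graph of girth at least five, and let $A$ be its adjacency matrix divided by $\sqrt\Delta$. Let $B=I$, use identity weights in the $\mathcal{H}_2$ cost, and let $\s^L$ and $\s^C$ be the full patterns of radii $1$ and $2$. The static gain $\K=-A$ is admissible, so there is no fixed pole.

The cost of column $j$ is strictly convex in the state sequence and invariant under permutations of the neighbors of $j$. Its minimizer therefore has the form $x[t]=a_te_j+b_tAe_j$, with $a_0=1$ and $b_0=0$. The cost is
\[
\sum_{t\geq0}\Big(a_t^2+(2-\tfrac1\Delta)b_t^2+(a_{t+1}-b_t)^2+(b_{t+1}-a_t)^2\Big).
\]
The sequences $a_0,b_1,a_2,\dots$ and $b_0,a_1,b_2,\dots$ decouple. The value function is thus $P_aa^2+P_bb^2$, where $P_a,P_b>0$ satisfy
\[
P_a=1+\frac{P_b}{1+P_b},\qquad P_b=2-\frac1\Delta+\frac{P_a}{1+P_a}<3 .
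\]
The optimal updates are $b_{t+1}=\alpha a_t$ and $a_{t+1}=\beta b_t$, with $\alpha=1/(1+P_b)>\frac14$ and $\beta=1/(1+P_a)$. Hence
\[
\TX=\frac{I+\alpha\lambda A}{1-\alpha\beta\lambda^2}.
\]
Since $\sqrt\Delta$ is an eigenvalue of $A$, for $\Delta\geq16$ the optimal controller has an unstable pole at $-\alpha\sqrt\Delta$, of modulus greater than $\sqrt\Delta/4$.

\section{Conclusion}
The closed-loop stability guarantee of localized $\mathcal{H}_2$ state feedback cannot be strengthened to stability of the controller, whichever synthesis method is used. For block diagonal actuation, we identified the unavoidable unstable poles exactly and showed that the worst-case radius needed to remove them is exactly twice the original one. The stable controllers have sparse CLMs and hence a distributed implementation. However, their construction in Lemma~\ref{lem:attain} uses the global model, and we have not bounded their order or $\mathcal{H}_2$ cost. We leave open whether radius $2d$ can be achieved with a cost per node that is independent of $N$, and whether the term $\chi c$ is needed for overlapping actuators.

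\end{document}
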